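# Worst-Case Convergence Exponents of Average Consensus over Broadcast Erasure Networks with and without ACK/NACK Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast any algorithm can reach the exact average on a known, strongly connected digraph in which every node broadcasts one $B$-bit packet per slot and links erase packets independently. We measure speed in correct bits gained per slot and compare it with the min-cut rate $C$. On networks of point-to-point links, averaging always attains $C/2$. We show that no such constant exists for broadcast erasure networks, and we determine the order of the worst-case loss. Over networks whose links succeed with probability at least $p\le 1/2$, the worst-case loss factor lies between $\frac12\log_2(1/p)$ and $4+\ln(1/p)$ when all nodes hear the acknowledgments. It lies between $1/p$ and $2/p$ when there are no acknowledgments. Over networks with at most $n$ nodes, the first factor is $\Theta(\log n)$. The same logarithmic-versus-linear separation holds when only the sender hears the acknowledgments, provided that $B\ge 2/p^2$ and each packet reaches at most two nodes on average. Both impossibility results cover arbitrary nonlinear, interactive algorithms.

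## 1 Introduction

In average consensus, the nodes of a network exchange messages in order to compute the mean of their initial values. On directed networks with packet losses, ratio consensus reaches the exact mean if the nodes exchange running sums [1]. Makridis, Hadjicostis, and Charalambous [2] obtain the same guarantee from ACK/NACK feedback and a bounded number of retransmissions, together with a conservative geometric rate bound. The almost-sure rates of ratio consensus and its running-sum variant have been expressed through Lyapunov exponents [3], [4]. Exact convergence with finite packets has been obtained over reliable links [5], [6].

These results concern particular iterations. The work [2] asks what feedback-assisted retransmissions cost in convergence time and communication, and proposes optimizing the retransmission policy. Two questions underlie that program. How fast can the best algorithm be? How much of its speed is due to the feedback?

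The standard benchmark is the cut-set bound, used for distributed computation by Ayaso, Shah, and Dahleh [7], and earlier work suggests that it is accurate up to a constant. On point-to-point networks, one can aggregate and then disseminate along packed trees [8], which by Edmonds' theorem [9] loses at most a factor of two. Su and El Gamal [10] found a logarithmic penalty for averaging, but only for a restricted class of weighted-sum protocols. On broadcast erasure networks, one node can disseminate data at exactly the min-cut rate, with or without feedback, if the decoders know the erasure locations [11], [12].

The closest earlier results are of two kinds. Gatzianas, Georgiadis, and Tassiulas [13] and Wang [14] constructed feedback codes for a single broadcast erasure channel. Kannan and Viswanath [15] combined these codes with routing to approach the cut-set bound for multiple unicast within logarithmic factors, and observed that channel-by-channel coding performs poorly without feedback. For computation, Khisti, Hern, and Narayanan [16] improved on the cut-set bound for a two-user erasure multiple access channel and showed that ARQ increases its modulo-sum capacity. Feedback gains are also known for small deterministic networks; see [17]. To our knowledge, no unbounded gap between the cut-set bound and the best averaging algorithm was known for broadcast erasure networks.

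We consider a known network with $n$ nodes, independent erasures, one broadcast packet per node per slot, and smallest link success probability $p$. Our contributions are as follows.

- **A limit that feedback cannot remove.** We prove a bound that charges each transmission against a whole chain of nested partitions. On a family of hypercubes, it shows that every algorithm loses a factor of at least $\frac12\log_2 n$ relative to the cut-set bound, even if all nodes hear all acknowledgments.
- **A matching algorithm.** With such public acknowledgments, coded retransmissions lose at most $\min\{4+\ln(1/p),\,5+3\ln n\}$ on every strongly connected digraph. On the hypercubes they are asymptotically optimal, including the constant. The algorithm uses the code of [13], [14] and the layering idea of [15].
- **A limit without feedback.** On suitable networks that are large relative to the packet length, every algorithm without feedback loses a factor close to $1/p$. This includes algorithms that send acknowledgments inside data packets. Sender-only ACK/NACK feedback can therefore increase the optimal speed by a factor arbitrarily close to $1/p$, and never by more than $2/p$.

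Section 2 sets up the model, Section 3 describes the algorithm, and Section 4 states the results. Section 5 evaluates the bounds and Section 6 concludes. The longer proofs are in the appendices.

## 2 Background

### 2.1 Notation

We write $\log$ for the base-two logarithm. Entropy $H$, mutual information $I$, relative entropy $D(\cdot\|\cdot)$, and the binary entropy function $H_b$ are measured in bits. In the proofs, asymptotic notation refers to a growing block length, with the network and packet length fixed.

### 2.2 Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected digraph with $n\ge2$ nodes and $m$ links. As in [2], $\varepsilon_{lj}$ is the link from $v_j$ to $v_l$. A *cut* is a nonempty proper subset of $\mathcal V$. An *in-tree* is a spanning tree directed toward its root, and an *out-tree* is one directed away from its root.

We use the fractional form of Edmonds' theorem [9]. Suppose that the links have nonnegative capacities, and that the links leaving each cut have total capacity at least $c$. Then, for any root, there are weighted in-trees of total weight $c$ whose load on each link is at most its capacity. The same holds for out-trees.

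### 2.3 Problem Setup

Node $v_j$ holds $x_j[0]\in[0,1]$. After slot $k$ it outputs an estimate $z_j[k]$ of $\overline x=\frac1n\sum_jx_j[0]$.

**Assumption 1.** In each slot, each node broadcasts one packet of $B\ge1$ bits. Link $\varepsilon_{lj}$ delivers the packet with probability $p_{lj}=1-q_{lj}>0$. Otherwise, the receiver observes an erasure. Outcomes are independent across links and slots. The nodes know the graph and the probabilities, and they share a random seed.

Assumption 1 holds throughout. Packets and estimates may be arbitrary measurable functions of a node's initial value, the seed, its received packets, and its feedback. We consider three feedback modes:

- **none:** there is no feedback channel;
- **ack:** after each slot, each sender learns which out-neighbors received its packet, as in [2];
- **pub:** after each slot, all nodes learn the outcomes on all links.

An exponent $r$ is *achievable* if some algorithm satisfies, for all initial values,

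$$
\limsup_{k\to\infty}\frac1k\log\max_j|z_j[k]-\overline x|\le-r\qquad\text{almost surely}.
$$

The suprema of the achievable exponents in the three modes are $R_{\rm none}\le R_{\rm ack}\le R_{\rm pub}$.

Let $p=\min p_{lj}$, where the minimum is over links. Let $\Lambda=\max_j\sum_lp_{lj}$ be the largest mean number of receivers of a packet. For $v_j\in\mathcal T$, let $f_j(\mathcal T)$ be the probability that a packet of $v_j$ is received by at least one node outside $\mathcal T$. The *min-cut rate* is

$$
C=Bc,\qquad c=\min_{\text{cuts }\mathcal T}\ \sum_{v_j\in\mathcal T}f_j(\mathcal T).
$$

Note that $p\le c\le1$.

**Remark 1.** The link model is that of [2] without soft combining ($\lambda=1$), but retransmissions may be coded arbitrarily. Unlike [2], we limit both the number and the length of packets.

In the *summation task*, each node holds an $M$-bit integer and all nodes must output the sum. We say that a task *costs $\kappa$ slots per bit* if, for every $\kappa'>\kappa$, it can be completed on $M$-bit data within $\kappa'M$ slots with failure probability $e^{-\Omega(M)}$, uniformly in the data.

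**Proposition 1 (Reduction to summation).** *Fix a feedback mode with optimal exponent $R$.*

*(a) If summation costs $\kappa$ slots per bit, then $R\ge1/\kappa$.*

*(b) If $0<r<R$, there are deterministic $k$-slot procedures that solve summation for independent uniform $\lfloor rk\rfloor$-bit integers $W_1,\dots,W_n$ with error probability $o(1)$.*

*(c) $R\le C$.*

*Proof.* (a) In stage $g=1,2,\dots$, run the procedure for $g$-bit integers. If $g$ is not a perfect square, apply it to the next $g$ binary digits of the initial values. Use the square stages to recompute earlier blocks, so that each block is revisited infinitely often. Each node forms its estimate from the latest result for each block.

By the Borel–Cantelli lemma, almost surely only finitely many stages fail. Hence all stored results are eventually correct. After $k$ slots they cover at least $k/\kappa'-o(k)$ digits.

(b) Take an algorithm with exponent greater than $r$ and independent uniform initial values. Put $M=\lfloor rk\rfloor$ and split $2^Mx_j[0]=W_j+U_j$ into its integer and fractional parts, which are independent. With probability $1-o(1)$, all estimation errors are below $2^{-M}/(2n)$. In that case $\sum_iW_i$ is the integer nearest to $n2^Mz_j[k]-\sum_iU_i$. Fix values of the seed and of $(U_i)$ for which the error probability is at most its average.

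(c) Take the procedures in (b), a cut $\mathcal T$, and $v_i\in\mathcal T$. The erasure pattern, the other inputs, and the packets leaving $\mathcal T$ determine $W_i$ with probability $1-o(1)$. Given the pattern, these packets have entropy at most $kB\sum_{v_j\in\mathcal T}f_j(\mathcal T)$. Fano's inequality gives the claim. ∎

### 2.4 Error Correction over Erasure Networks

Without feedback, a node can send the same data to all its out-neighbors at a cost of $1/(pB)$ slots per bit. It transmits XORs of uniformly random subsets of its $L$ data packets. A receiver that collects $(1+\epsilon)L$ of these fails to decode with probability at most $2^{-\epsilon L}$. We call this the *forward code*.

The next result is the multicast theorem of [11], [12]. We include a proof that covers cyclic networks and every $B$, using the projection argument of [18].

**Proposition 2 (Dissemination).** *With public feedback, delivering data from one node to all nodes costs $1/C$ slots per bit.*

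*Proof.* Let the source hold $L$ packets, and put $k=\lceil(1+\epsilon)L/c\rceil$. In each of $k$ slots, every node sends the XOR of a uniformly random subset of the packets it holds. The seed and the erasure pattern determine all coefficient vectors. A node fails to decode only if some nonzero $\mu\in\mathbb F_2^L$ is orthogonal to all its coefficient vectors.

Fix $\eta>0$. By Hoeffding's inequality and a union bound, the following holds except with probability $e^{-\Omega(k)}$: for every cut and every interval of $u\le k$ slots, at least $cu-\eta k$ packets leave the cut. Condition on such an erasure pattern.

For fixed $\mu\neq0$, let $\mathcal T_t$ be the set of nodes that hold a packet not orthogonal to $\mu$ after slot $t$. This set contains the source and is nondecreasing, so it has at most $(k+1)^n$ trajectories. A trajectory that does not reach $\mathcal V$ is constant on at most $n$ intervals of total length at least $k-n$.

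During these intervals, every packet leaving $\mathcal T_t$ must be orthogonal to $\mu$. Each is so with conditional probability $1/2$. The probability of failure is therefore at most

$$
2^L(k+1)^n\,2^{-c(k-n)+n\eta k},
$$

which is $e^{-\Omega(L)}$ for small $\eta$. ∎

## 3 Average Consensus via Coded Retransmissions

Aggregation along many trees requires a node to deliver different partial sums to different out-neighbors. Retransmitting each partial sum separately wastes every packet that reaches the wrong neighbor. The following code, a binary version of the construction in [13], [14], reuses these packets.

### 3.1 Retransmission Pools

Consider one sender and receivers $1,\dots,K$ with success probabilities $p_l=1-q_l$. Receiver $l$ is to obtain its own message of $\lfloor\rho_lL\rfloor$ packets.

Let $\mathcal H_t$ be the random set of receivers that obtain at least one of $t$ transmissions, with $\mathcal H_0=\emptyset$. For proper subsets $A$ and nonempty subsets $J$ of $\{1,\dots,K\}$, define

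$$
\tau(A)=\sum_{t\ge0}\mathbb P(\mathcal H_t=A),\qquad
\theta_J=\max_{l\in J}\rho_l\,\tau(J\setminus\{l\}),\qquad
\Gamma(\rho)=\sum_J\theta_J .
$$

> **Algorithm 1 (at one sender, with slack $\epsilon>0$).**
>
> **Initialization.** Keep a pool of packets for each nonempty $J$. Pool $\{l\}$ contains the message for receiver $l$. All other pools are empty.
>
> **For each $J$, in order of increasing size,** run a phase of $\lceil(1+\epsilon)\theta_JL\rceil$ slots. In each slot:
> 1. Send the XOR of a uniformly random subset of pool $J$, chosen using the seed.
> 2. Let $\mathcal A$ be the set of receivers that acknowledge it. If $\mathcal A\not\subseteq J$, append the transmitted packet to pool $J\cup\mathcal A$.

**Proposition 3 (Delivery).** *If the receivers learn the sender's acknowledgment record after the last phase, they all decode their messages except with probability $e^{-\Omega(L)}$.*

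*Proof.* Fix $l$ with $\rho_l>0$. A packet from a phase whose index set omits $l$ enters a pool containing $l$ only if $l$ received it. Given a candidate message, receiver $l$ can therefore recompute every pool $J\ni l$ and every packet sent from these pools. It accepts the candidate if the recomputed packets agree with those it received. The true message is accepted.

Suppose that a different message is also accepted. In some bit position, the two messages differ by a nonzero $\mu\in\mathbb F_2^{\lfloor\rho_lL\rfloor}$. Run the recomputation on $\mu$, giving the value $0$ to packets from phases that omit $l$. By linearity, every packet received by $l$ has value $0$.

Let $\mathcal I$ be the family of pools $J\ni l$ that contain a $1$ in this run. Then $\{l\}\in\mathcal I$. Call a slot of a phase $J\in\mathcal I$ an *exit* if $l\in\mathcal A$ or $J\cup\mathcal A\notin\mathcal I$. Every exit must carry the value $0$. A random XOR from a pool containing a $1$ is a fair bit, given the past. Hence, given the erasures, a particular pair $(\mu,\mathcal I)$ with $E$ exits occurs with probability at most $2^{-E}$.

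For fixed $\mathcal I$, the expected number of exits is at least

$$
(1+\epsilon)\rho_lL\sum_{J\in\mathcal I}\tau(J\setminus\{l\})\;\mathbb P\big(l\in\mathcal A\text{ or }J\cup\mathcal A\notin\mathcal I\big).
$$

The sum is the expected number of times that the Markov chain $\mathcal H_t$ leaves the family $\{J\setminus\{l\}:J\in\mathcal I\}$. The chain starts in this family and eventually contains $l$, so the sum is at least one.

By Hoeffding's inequality, every possible $\mathcal I$ has at least $(1+\epsilon/2)\rho_lL$ exits, except with probability $e^{-\Omega(L)}$. A union bound over at most $2^{\rho_lL}$ vectors $\mu$ and finitely many families $\mathcal I$ completes the proof. ∎

The duration of Algorithm 1 is $(1+\epsilon)\Gamma(\rho)L+O(1)$ slots. We now bound $\Gamma$.

**Proposition 4 (Duration).**

*(a) Suppose that $p_l\ge p'>0$ and $\rho_l\le p_l$ for all $l$, and that $\sum_l\rho_l\le\sigma$ for some $\sigma\ge p'$. Then*

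$$
\Gamma(\rho)\le\sigma+2+\ln(\sigma/p').
$$

*(b) If $p_1\le\dots\le p_K$ and $\rho_l\le p_l$ for all $l$, then*

$$
\Gamma(\rho)\le\sum_{l=1}^K\frac{p_l}{1-q_1\cdots q_l}.
$$

*Proof.* For $t\ge1$ and $l\in J$, independence gives

$$
\mathbb P(\mathcal H_t=J\setminus\{l\})=\mathbb P(\mathcal H_t=J)\,\frac{q_l^t}{1-q_l^t}.\tag{1}
$$

The term $t=0$ contributes only when $J=\{l\}$.

(a) Moving the maximum inside the sum over $t$, and setting $\max\emptyset=0$, we get

$$
\Gamma(\rho)\le\sigma+\sum_{t\ge1}\mathbb E\max_{l\in\mathcal H_t}\frac{\rho_lq_l^t}{1-q_l^t}.
$$

Replacing the maximum by a sum bounds each expectation by $\sum_l\rho_lq_l^t\le\sigma$. The arithmetic–geometric mean inequality also gives

$$
\frac{\rho_lq_l^t}{1-q_l^t}\le\frac{q_l^t}{1+q_l+\dots+q_l^{t-1}}\le\frac{q_l^{(t+1)/2}}t\le\frac{e^{-p't/2}}t .
$$

The sum over $t$ is therefore at most

$$
\int_0^\infty\min\Big\{\sigma,\frac{e^{-p't/2}}t\Big\}dt\le1+\ln\frac{2\sigma}{p'}+\int_1^\infty\frac{e^{-u}}u\,du,
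$$

where we split the integral at $1/\sigma$ and $2/p'$. The last integral is below $1/4$, and $\ln2+1/4<1$.

(b) Since $\Gamma$ is nondecreasing, we may take $\rho_l=p_l$. The quantity $p_lq_l^t/(1-q_l^t)$ is nondecreasing in $q_l$. By (1), the maximum defining $\theta_J$ is thus attained at $l=\min J$. Hence

$$
\Gamma=\sum_lp_l\sum_{t\ge0}\mathbb P\big(\mathcal H_t\cap\{1,\dots,l\}=\emptyset\big)=\sum_l\frac{p_l}{1-q_1\cdots q_l}.\qquad∎
$$

### 3.2 The Consensus Algorithm

Give each link the capacity $p_{lj}$. By the union bound, every cut has outgoing capacity at least $c$. Choose a root and a packing of in-trees of total weight $c$, and let $\rho_{lj}$ be its link loads. A node has at most one parent in each tree, so

$$
\rho_{lj}\le p_{lj},\qquad\sum_l\rho_{lj}\le c.\tag{2}
$$

Summation proceeds in three steps.

1. **Split the digits.** Divide the inputs into $b$ batches. Within each batch, assign $B\lfloor wL\rfloor-\lceil\log n\rceil$ binary digits to each tree of weight $w$. Every partial sum for that tree then fits into $\lfloor wL\rfloor$ packets.
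2. **Aggregate.** In each round, all nodes run Algorithm 1 in parallel with the loads $\rho_{lj}$. A node at depth $u$ in a tree sends its partial sum for batch $a$ in round $a+n-1-u$, one round after its children.
3. **Disseminate.** After at most $b+n$ rounds, the root knows the sum and distributes it using Proposition 2.

Let $\Gamma^*$ be the largest value of $\Gamma$ over the senders. Taking $b$ large and $\epsilon$ small, and letting $L$ grow, shows that aggregation costs $\Gamma^*/C$ slots per bit. Propositions 1–3 give

$$
C/R_{\rm pub}\le1+\Gamma^*.\tag{3}
$$

### 3.3 Example

Take two receivers with common erasure probability $q$ and $\rho_1=\rho_2=1-q$. Ignoring the slack, the phases $\{1\}$ and $\{2\}$ each last $L/(1+q)$ slots. Packets heard by the other receiver enter pool $\{1,2\}$, whose phase lasts $qL/(1+q)$ slots and serves both receivers at once. The total is $L+L/(1+q)$ slots, whereas separate retransmissions take $2L$. With $K$ receivers and $\rho_l=p_l=1/K$, the total is at most $(3+\ln K)L$ instead of $KL$.

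## 4 Convergence Analysis

### 4.1 Achievable Exponents

**Theorem 1.** *Under Assumption 1, put $\gamma=\min\{4+\ln(1/p),\ 5+3\ln n\}$. For every strongly connected digraph and every $B\ge1$:*

*(a) $C/R_{\rm pub}\le\gamma$;*

*(b) $C/R_{\rm ack}\le2\big(\Lambda+2+\ln(\Lambda/p)\big)\big(1+\Lambda/(p^2B)\big)$;*

*(c) $C/R_{\rm none}\le\min\big\{2/p,\ \gamma\,(1+nm/(pB))\big\}$.*

The proof is in Appendix A.

### 4.2 A Limit with Feedback

For a partition $\mathcal P$ of $\mathcal V$, let $f_j(\mathcal P)$ be the probability that a packet of $v_j$ is received outside the part containing $v_j$.

**Theorem 2 (Nested-partition bound).** *Under Assumption 1, let $\mathcal P_0,\dots,\mathcal P_h$ be partitions of $\mathcal V$, each strictly coarser than the preceding one. For all $w_0,\dots,w_{h-1}\ge0$,*

$$
R_{\rm pub}\sum_{s=0}^{h-1}w_s\big(|\mathcal P_s|-|\mathcal P_{s+1}|\big)\le B\sum_{j=1}^n\max_{0\le s<h}w_sf_j(\mathcal P_s).\tag{4}
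$$

The proof is in Appendix B. The packets that cross a partition must reveal the sum within every part. A sender fixes the content of a packet before learning how far it will travel, so the levels compete for the same transmissions. This is why (4) contains a maximum over the levels, where adding separate bounds would give a sum.

For $h\ge2$, let $\mathcal Q_h$ be the hypercube on $\{0,1\}^h$. Both links along an edge in direction $u$ have success probability $1/(2^u-1)$ if $1\le u<h$, and $2^{1-h}$ if $u=h$.

**Corollary 1.** *The network $\mathcal Q_h$ has $n=2^h$, $p=2/n$, $\Lambda\le2$, and $C=B$. For every $B$,*

$$
\frac{2B}{h+5}\le R_{\rm pub}\le\frac{2B}h .
$$

On $\mathcal Q_h$ with public feedback, any node can thus disseminate $B$ bits per slot, while the optimal averaging exponent is $(2+o(1))B/\log n$ as $n\to\infty$. Appendix B also gives a logarithmic gap on digraphs whose links all have the same erasure probability.

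### 4.3 A Limit without Feedback

**Theorem 3.** *Under Assumption 1, suppose that the network contains $N\ge4B$ nodes, called sensors, and $d$ other nodes, called relays. Suppose that the out-neighbors of every sensor are exactly the relays, and that all sensor-to-relay links have success probability $p_0\in(0,1)$. Then, whatever the rest of the network,*

$$
R_{\rm none}\le p_0B+d\big(B\delta+H_b(\delta)\big),\qquad\delta=\sqrt{B/N}.
$$

The proof is in Appendix C. The relays together hear a fraction $1-(1-p_0)^d$ of each sensor's packets. To use more than a fraction $p_0$, they must reveal information about which packets they heard. They cannot do so for many sensors at once.

Let $\mathcal S_{N,d}$ consist only of these sensors and relays, with an erasure-free link from every relay to every other node.

**Corollary 2.** *The network $\mathcal S_{N,d}$ has $p=p_0$ and $C=(1-(1-p_0)^d)B$. Moreover,*

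$$
R_{\rm pub}=C,\qquad R_{\rm ack}\ge\frac C{1+\log(d+1)/(p_0B)},\qquad\lim_{N\to\infty}R_{\rm none}=p_0B,
$$

*where the limit is taken with $p_0$, $d$, and $B$ fixed.*

Choosing $d$, then $B$, and then $N$ large brings $R_{\rm ack}/R_{\rm none}$ arbitrarily close to $1/p$. By Proposition 1(c) and Theorem 1(c), this ratio is at most $2/p$ on every network.

### 4.4 Main Convergence Result

**Theorem 4.** *Fix $0<p_0\le1/2$ and $B\ge1$. All suprema below are over strongly connected networks satisfying Assumption 1.*

*(a) Over networks with $p\ge p_0$,*

$$
\tfrac12\log\frac1{p_0}\le\sup\frac C{R_{\rm pub}}\le4+\ln\frac1{p_0},
\qquad
\frac1{p_0}\le\sup\frac C{R_{\rm none}}\le\frac2{p_0}.
$$

*(b) If $B\ge2/p_0^2$, then over networks with $p\ge p_0$ and $\Lambda\le2$,*

$$
\tfrac12\log\frac1{p_0}\le\sup\frac C{R_{\rm ack}}\le19+4\ln\frac1{p_0},
\qquad
\frac{1-e^{-1}}{p_0}\le\sup\frac C{R_{\rm none}}\le\frac2{p_0}.
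$$

*(c) For $n_0\ge4$, over networks with at most $n_0$ nodes and arbitrary link probabilities,*

$$
\tfrac12\lfloor\log n_0\rfloor\le\sup\frac C{R_{\rm pub}}\le5+3\ln n_0 .
$$

The proof is in Appendix D.

## 5 Numerical Evaluation

The following values are evaluations of the bounds, not simulations. For the hypercubes, Theorem 2 and equation (3) with Proposition 4(b) bracket the optimal loss factor.

| $h$ | Lower bound on $C/R_{\rm pub}$ | Upper bound on $C/R_{\rm pub}$ |
|---|---|---|
| 5 | 2.5 | 4.78 |
| 10 | 5 | 7.31 |
| 20 | 10 | 12.31 |

For $\mathcal S_{N,d}$, take $d=10$, $B=128$, and erasure probability $0.9$, the poorest channel simulated in [2]. Then $C\approx0.651B$ and $R_{\rm ack}\ge0.51B$ for every $N$. Theorem 3 gives $R_{\rm none}\le0.14B$ at $N=10^7$, and $R_{\rm none}\to0.1B$ as $N$ grows. Our bound thus needs a large network to be effective.

## 6 Conclusions and Future Directions

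### 6.1 Conclusions

On known broadcast networks with independent erasures, averaging can be slower than dissemination by an unbounded factor, whatever algorithm is used. The worst-case factor has order $\log(1/p)$ with public acknowledgments and order $1/p$ without acknowledgments. Sender-only acknowledgments suffice for the logarithmic order when $\Lambda\le2$ and $B\ge2/p^2$.

### 6.2 Future Directions

We have determined worst-case orders, not the exponent of every network. The coefficient of $\ln(1/p)$ with public feedback remains between $1/(2\ln2)$ and $1$. We also do not know whether sender-only feedback attains the logarithmic order for unbounded $\Lambda$ with a packet length independent of $n$.

The impossibility results apply equally to algorithms that do not know the topology, but our algorithm needs to know it. Removing this requirement and including soft combining are natural next steps.

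## Appendix A: Proof of Theorem 1

(a) By (2) and Proposition 4(a) with $\sigma=c\le1$, we have $\Gamma^*\le3+\ln(1/p)$. Equation (3) gives the first bound.

For the second bound, exclude from the aggregation step all links with $p_{lj}<c/n^2$. At most $n^2/4$ links leave a cut, so the remaining links support in-trees of total weight $3c/4$. Proposition 4(a) with $\sigma=3c/4$ and $p'=c/n^2$ gives $\Gamma^*\le3+2\ln n$. Including dissemination, summation costs

$$
\frac{\frac43(3+2\ln n)+1}C\le\frac{5+3\ln n}C
$$

slots per bit.

(b) Aggregate as before. Replace Proposition 2 by pipelined forwarding along out-trees of total weight $c$, again using Algorithm 1. In both steps the loads satisfy $\rho_{lj}\le p_{lj}$, so Proposition 4(a) gives $\Gamma^*\le\Lambda+2+\ln(\Lambda/p)$.

A sender needs only its own acknowledgments, and a receiver needs only the records of its in-neighbors. After each round, every sender transmits its record with the forward code. Out-degrees are at most $\Lambda/p$, so the record has at most $\Lambda/p$ bits per slot. This multiplies the duration by at most $1+\Lambda/(p^2B)$. Proposition 1(a) gives the claim.

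(c) Pipeline the forward code along one in-tree and then along one out-tree. This costs $2/(pB)$ slots per bit. Since $C\le B$, the first bound follows.

The procedures in (a) need the acknowledgments only at the ends of phases and at the end of dissemination. The number of these instants does not grow with $L$. At each one, pause and flood the link outcomes since the previous pause.

Each node knows the outcomes on its incoming links, so $n-1$ rounds of the forward code inform all nodes. In each round, a node sends at most $m$ bits per elapsed slot. We pad each such message by $\epsilon L$ bits to keep its failure probability exponentially small. As $\epsilon\to0$, the cost is multiplied by at most $1+nm/(pB)$. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

Fix $0<r<R_{\rm pub}$ and take the deterministic procedures of Proposition 1(b), with $M=\lfloor rk\rfloor$. Let $Z_s$ be the list of the sums $S_{\mathcal T}=\sum_{v_j\in\mathcal T}W_j$ over the parts $\mathcal T\in\mathcal P_s$.

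Order the transmissions by slot, and by sender within a slot. Let $\Pi_s$ record the receiver set of every transmission, together with its content if it is received outside the sender's part of $\mathcal P_s$.

### B.1 Crossing Packets Reveal the Sums of the Parts

Fix $s<h$ and a value $\pi$ of $\Pi_s$. Each part can be simulated from its own inputs and $\pi$. By induction over slots, $\Pi_s=\pi$ holds exactly when the erasures are those listed in $\pi$ and each simulated part emits the crossing packets listed in $\pi$. These are separate conditions on the inputs of the different parts. Hence those inputs are conditionally independent given $\Pi_s$.

Let $\mathcal T\in\mathcal P_s$. The output of a node outside $\mathcal T$ is a function of $\Pi_s$ and the inputs $W_{\mathcal V\setminus\mathcal T}$. Subtracting these inputs from the output yields $S_{\mathcal T}$ with probability $1-o(1)$. Conditional independence and Fano's inequality give

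$$
H(S_{\mathcal T}\mid\Pi_s)=H(S_{\mathcal T}\mid\Pi_s,W_{\mathcal V\setminus\mathcal T})=o(k).
$$

Thus $H(Z_s\mid\Pi_s)=o(k)$.

The sums over disjoint parts are independent, and each has entropy between $M$ and $M+\log n$. Since $Z_{s+1}$ is a function of $Z_s$, we obtain

$$
I(Z_s;\Pi_s\mid Z_{s+1})\ge H(Z_s)-H(Z_{s+1})-o(k)=\big(|\mathcal P_s|-|\mathcal P_{s+1}|\big)rk-o(k).\tag{5}
$$

### B.2 The Levels Share Each Transmission

Let $X_{j,t}$ be the packet of $v_j$ in slot $t$, and let $\Pi_s^{<}$ be the portion of $\Pi_s$ that precedes it. Define

$$
a_{j,t}(s)=H(X_{j,t}\mid\Pi_s^{<},Z_s).
$$

A packet that crosses $\mathcal P_{s+1}$ also crosses $\mathcal P_s$, so $\Pi_{s+1}^{<}$ is a function of $\Pi_s^{<}$. Consequently,

$$
0\le a_{j,t}(0)\le a_{j,t}(1)\le\dots\le a_{j,t}(h)\le B.\tag{6}
$$

The receiver set of this transmission is independent of the inputs, the packet, and all earlier transmissions and receiver sets. The chain rule therefore gives

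$$
\begin{aligned}
I(Z_s;\Pi_s\mid Z_{s+1})
&=\sum_{j,t}f_j(\mathcal P_s)\,I(Z_s;X_{j,t}\mid\Pi_s^{<},Z_{s+1})\\
&=\sum_{j,t}f_j(\mathcal P_s)\big[H(X_{j,t}\mid\Pi_s^{<},Z_{s+1})-a_{j,t}(s)\big]\\
&\le\sum_{j,t}f_j(\mathcal P_s)\big[a_{j,t}(s+1)-a_{j,t}(s)\big].
\end{aligned}\tag{7}
$$

This step follows the converse for physically degraded broadcast channels with feedback [19], with the whole network acting as the transmitter.

Multiply (5) and (7) by $w_s$ and sum over $s$. By (6), the increments in (7) are nonnegative and total at most $B$ for each transmission. Hence

$$
rk\sum_sw_s\big(|\mathcal P_s|-|\mathcal P_{s+1}|\big)-o(k)\le kB\sum_j\max_sw_sf_j(\mathcal P_s).
$$

Divide by $k$, let $k\to\infty$, and let $r\uparrow R_{\rm pub}$. This proves Theorem 2. ∎

### B.3 The Hypercube

Write $p_u$ for the success probability in direction $u$. Then $p_1\ge\dots\ge p_h=2^{1-h}$ and $p_u\le2^{1-u}$. Hence $p=2/n$ and $\Lambda\le2$.

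Let $\mathcal P_s$ group the nodes that agree in coordinates $s+1,\dots,h$. It has $2^{h-s}$ parts. For $u<h$ we have $1-p_u=(1-2^{1-u})/(1-2^{-u})$, so the following product telescopes:

$$
f_j(\mathcal P_s)=1-\prod_{u>s}(1-p_u)=2^{-s},\qquad0\le s<h.\tag{8}
$$

*Upper bound.* With $w_s=2^s$, inequality (4) reads $R_{\rm pub}\,hn/2\le Bn$.

*Min-cut rate.* By (8), the highest direction in which a packet is received equals $u$ with probability $2^{-u}$ for $u<h$, and equals $h$ with probability $2^{1-h}$. Let $b_u(\mathcal T)$ count the edges in direction $u$ with exactly one endpoint in $\mathcal T$. Since $c\le1$, to prove $c=1$ it suffices to show that every cut satisfies

$$
\sum_{u<h}2^{-u}b_u(\mathcal T)+2^{1-h}b_h(\mathcal T)\ge1.\tag{9}
$$

We first show that every nonempty subset $\mathcal T$ of a $g$-dimensional cube satisfies

$$
\sum_{u=1}^g2^{-u}b_u(\mathcal T)\ge1-2^{-g}|\mathcal T|.\tag{10}
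$$

This is trivial for $g=0$. For $g\ge1$, split $\mathcal T$ by the last coordinate into sets with $|\mathcal T_0|\ge|\mathcal T_1|$. Then $b_g(\mathcal T)\ge|\mathcal T_0|-|\mathcal T_1|$. By induction applied to $\mathcal T_0$, the left side of (10) is at least

$$
1-2^{1-g}|\mathcal T_0|+2^{-g}\big(|\mathcal T_0|-|\mathcal T_1|\big)=1-2^{-g}|\mathcal T|.
$$

Now split a cut of $\mathcal Q_h$ in the same way. The set $\mathcal T_0$ and the complement of $\mathcal T_1$ in its half-cube are both nonempty. Applying (10) to each, the left side of (9) is at least

$$
\big(1-2^{1-h}|\mathcal T_0|\big)+2^{1-h}|\mathcal T_1|+2^{1-h}\big(|\mathcal T_0|-|\mathcal T_1|\big)=1 .
$$

*Lower bound.* Proposition 4(b) and (8) give

$$
\Gamma^*\le\sum_{u=1}^h\frac{p_u}{2^{1-u}}=1+\frac{h-1}2+\frac12\sum_{u<h}\frac1{2^u-1}\le\frac{h+3}2 .
$$

Equation (3) completes the proof of Corollary 1. ∎

**Remark 2 (Equal erasure probabilities).** Replace each cube vertex by a cluster, namely a complete digraph on $2^h$ nodes. One node of each cluster, its gateway, also has links to $2^{h+1-u}$ nodes of the neighboring cluster in direction $u$. Give every link success probability $2^{-h}$.

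For the corresponding partitions into unions of clusters, $f_j(\mathcal P_s)\le2^{1-s}$ at gateways and $f_j(\mathcal P_s)=0$ elsewhere. Theorem 2 with $w_s=2^s$ gives $R_{\rm pub}\le4B/h$. At least $2^h-1$ links leave every cut: this is immediate if the cut splits a cluster, and follows from (9) otherwise. Thus $c\ge1-(1-2^{-h})^{2^h-1}\ge1/2$, and $C/R_{\rm pub}\ge h/8$.

## Appendix C: Proofs of Theorem 3 and Corollary 2

Fix $0<r<R_{\rm none}$ and take the procedures of Proposition 1(b). Fix the inputs of all non-sensors, and the erasures on all links that do not leave a sensor, so that the error probability remains $o(1)$.

Let $W$ be the vector of sensor inputs, and let $\Pi$ be the list of all packets sent by the relays. Then $H(\Pi)\le dBk$. Only relays hear sensors. Hence the packets and output of sensor $i$ are causal functions of $(W_i,\Pi)$, and the packets of all other non-relay nodes are causal functions of $\Pi$.

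### C.1 A Sensor Whose Erasures Stay Hidden

Let $E_{il}\in\{0,1\}^k$ indicate the slots in which relay $l$ hears sensor $i$, and put $E_i=(E_{i1},\dots,E_{id})$. Each $E_{il}$ has law $\beta=\mathrm{Bernoulli}(p_0)^{\otimes k}$. The $E_i$ are independent of each other and of $W$, so

$$
\sum_iI(E_i;\Pi\mid W)\le I(E_1,\dots,E_N;\Pi\mid W)\le dBk .
$$

Choose a sensor $i$ with

$$
I(E_i;\Pi\mid W)\le dBk/N.\tag{11}
$$

Let $W_{-i}$ denote the other sensor inputs. The output of any other sensor is a function of $(W_{-i},\Pi)$ and equals the total sum with probability $1-o(1)$. Fano's inequality gives

$$
I(W_i;\Pi\mid W_{-i})\ge rk-o(k).\tag{12}
$$

### C.2 Factorization and Coupling

Condition on $W_{-i}$ and omit it from the notation. For a sequence $x$ of $k$ packets and $e\in\{0,1\}^k$, let $x_e$ be the sequence with erasures in the slots where $e$ is zero.

Consider relay $l$ when it observes $y$ from sensor $i$, while all other nodes send the packets prescribed by a transcript $\pi$. Let $g_l(\pi,y)$ be the probability, over its erasures from the other sensors, that it emits exactly its entries of $\pi$.

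The transcript equals $\pi$ precisely when every relay is consistent with $\pi$ in this sense, by induction over slots. Erasures at different relays are independent. Writing $X=X(w,\pi)$ for the packets of sensor $i$, we therefore have

$$
\mathbb P\big(\Pi=\pi\mid W_i=w,\ E_i=(e_1,\dots,e_d)\big)=\prod_{l=1}^dg_l(\pi,X_{e_l}).\tag{13}
$$

Likewise, for every fixed $x$ and $e_1,\dots,e_d$, the function $\pi\mapsto\prod_lg_l(\pi,x_{e_l})$ is a probability distribution. It is the law of the transcript when sensor $i$ is forced to send $x$ with these erasures.

By (13), given $W_i=w$ and $\Pi=\pi$, the vectors $E_{il}$ are independent with laws

$$
\nu_l(e)=\frac{\beta(e)g_l(\pi,X_e)}{G_l},\qquad G_l=\sum_e\beta(e)g_l(\pi,X_e).
$$

Moreover, $P(\pi\mid w):=\mathbb P(\Pi=\pi\mid W_i=w)=\prod_lG_l$. Averaging over $(W,\Pi)$ gives

$$
\mathbb E\sum_lD(\nu_l\|\beta)=I(E_i;\Pi\mid W).\tag{14}
$$

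Marton's inequality [20] states that a product measure $\beta$ on $\{0,1\}^k$ and any probability measure $\nu$ can be coupled with expected Hamming distance at most $\sqrt{kD(\nu\|\beta)}$. Gluing $d$ such couplings along their common marginal gives a law $\chi=\chi_{w,\pi}$ of $\mathbf e=(e_0,e_1,\dots,e_d)$, with $e_0\sim\beta$ and $e_l\sim\nu_l$.

Let $\Delta(\mathbf e)$ be the sum over $l\ge1$ of the Hamming distances between $e_0$ and $e_l$. The Cauchy–Schwarz inequality, (11), and (14) give

$$
\mathbb E\,\mathbb E_\chi\Delta\le\sqrt{dk\cdot dBk/N}=dk\delta.\tag{15}
$$

### C.3 A Reference Experiment

We now construct a law of the transcript that does not depend on $w$. Force sensor $i$ to send independent uniform packets. Draw $e_0\sim\beta$, and obtain the reception pattern $e_l$ of each relay by flipping the bits of $e_0$ independently with probability $\delta$. The patterns have law

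$$
\psi(\mathbf e)=\beta(e_0)\,\delta^{\Delta(\mathbf e)}(1-\delta)^{dk-\Delta(\mathbf e)}.
$$

Let $Q$ be the resulting law of the transcript.

At most $|e_0|+\Delta(\mathbf e)$ packets of sensor $i$ are heard by some relay, where $|e_0|$ is the number of ones in $e_0$. Keeping only the event that all these packets agree with $X(w,\pi)$, we obtain

$$
\frac{Q(\pi)}{P(\pi\mid w)}\ge\sum_{\mathbf e}\psi(\mathbf e)\,2^{-B(|e_0|+\Delta(\mathbf e))}\prod_{l=1}^d\frac{\nu_l(e_l)}{\beta(e_l)} .
$$

Restrict the sum to the support of $\chi$, write it as an expectation under $\chi$, and apply Jensen's inequality. This gives

$$
\log\frac{P(\pi\mid w)}{Q(\pi)}\le\mathbb E_\chi\Big[B|e_0|+B\Delta+\log\frac{\chi(\mathbf e)}{\psi(\mathbf e)}\Big]-\sum_lD(\nu_l\|\beta).
$$

We have $\chi(\mathbf e)\le\beta(e_0)$ and $\mathbb E_\chi|e_0|=p_0k$. Dropping the relative entropies, the right side is at most

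$$
p_0Bk+\mathbb E_\chi\Big[B\Delta+\Delta\log\frac1\delta+(dk-\Delta)\log\frac1{1-\delta}\Big].
$$

Since $\delta\le1/2$, the bracket is an increasing affine function of $\Delta$. Average over $(W,\Pi)$ and use (15). Because $Q$ may depend on $W_{-i}$ but not on $W_i$,

$$
I(W_i;\Pi\mid W_{-i})\le\mathbb E\log\frac{P(\Pi\mid W_i)}{Q(\Pi)}\le k\Big[p_0B+d\big(B\delta+H_b(\delta)\big)\Big].
$$

Together with (12), this proves Theorem 3. ∎

### C.4 The Relay Network

A cut of $\mathcal S_{N,d}$ that contains a relay has value at least one. A cut consisting of $a$ sensors has value $a(1-(1-p_0)^d)$. This gives the stated $C$.

Split the inputs into a large fixed number of batches, each with $L$ digits in base $2^B$. A sensor repeats each digit until some relay acknowledges it. The acknowledging relay with the smallest index becomes responsible for that digit. A batch finishes within $(1+\epsilon)L/c$ slots, except with probability $e^{-\Omega(L)}$.

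Each relay adds its own batch to all the digits for which it is responsible, using their place values. The result occupies $L+O(1)$ packets. The relay broadcasts it while the sensors send the next batch, and every node adds the $d$ results.

With public feedback, the relays know the positions and the assignments of the digits. Summation then costs $1/C$ slots per bit, so $R_{\rm pub}=C$.

With sender-only feedback, each sensor follows a batch with a list that names, for each slot, the responsible relay or none. The list determines the positions and the assignments. It has $\log(d+1)$ bits per slot and is sent with the forward code. This proves the bound on $R_{\rm ack}$.

Without feedback, the sensors can send every batch to the first relay with the forward code, and the relays broadcast as above. Thus $R_{\rm none}\ge p_0B$. Theorem 3 gives the matching limit. ∎

## Appendix D: Proof of Theorem 4

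All upper bounds follow from Theorem 1. In part (b), we have $\Lambda/(p^2B)\le1$, so

$$
C/R_{\rm ack}\le4\big(4+\ln(2/p_0)\big)\le19+4\ln(1/p_0).
$$

The logarithmic lower bounds follow from Corollary 1 and $R_{\rm ack}\le R_{\rm pub}$. For (a) and (b), take $h=1+\lfloor\log(1/p_0)\rfloor$, so that $p=2^{1-h}\ge p_0$ and $h\ge\log(1/p_0)$. For (c), take $h=\lfloor\log n_0\rfloor$.

The lower bound without feedback in (a) follows from Corollary 2 by letting $N\to\infty$ and then $d\to\infty$.

For the corresponding bound in (b), take $N$ sensors and $d=\lceil1/p_0\rceil$ relays as in Theorem 3. Add a directed cycle of $N+d$ new nodes. Give each cycle node one further link, to a distinct sensor or relay, and give each relay one link to the first cycle node. All added links are erasure-free. The network is strongly connected, and $\Lambda=\max\{2,dp_0\}=2$.

Every non-sensor reaches all nodes through erasure-free links. A cut therefore either has an outgoing erasure-free link or consists only of sensors. It follows that $c=1-(1-p_0)^d\ge1-e^{-1}$. Theorem 3 gives $\limsup_{N\to\infty}R_{\rm none}\le p_0B$, which completes the proof. ∎
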